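# Limit cycles of two reinforcement learners with many actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gutjahr's model, two agents answer each other in alternating moves, reinforce their own responses, and end in a deterministic limit cycle. We ask how long this cycle is, and when it sets in, if each agent has a large number $N$ of actions. The learning rate is fixed and the initial memory matrices are uniform. Rewards depend only on stimulus and response. They are independent, identically distributed for each agent, and such that the reinforcement steps are bounded away from 0 and 1; constant rewards are included. Averaging over the rewards, we determine the joint limit law of lock-in time and cycle length as $N\to\infty$. The lock-in time divided by $N$ remains random but has a sharp deadline, which is explicit for constant rewards. The cycle length converges without normalization, although best-response play in the same game ends in a cycle of order $\sqrt N$. The limiting probability of length $k$ is of order $k^{-4/3}$ for all reward distributions of the above kind.

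**Key words:** Interaction dynamics, limit cycles, parking processes, random mappings, reinforcement learning

## 1 Introduction

Gutjahr [10] studies two agents who move in turn and learn by a linear reinforcement scheme. Each agent keeps a memory matrix with one row of response probabilities for every action of its partner. For positive rewards, Proposition 2.2 of [10] shows that a steady state with frozen matrices produces a *limit cycle* of actions. The detailed analysis there concerns two actions. With $N$ actions, a limit cycle may last anything from 1 to $N$ rounds. Which lengths actually occur, and how long do the agents take to get there?

There is an obvious guess. A row that is used often enough settles on one response, which we call its *habit*. In a game with independent random payoffs, the habits form a uniform random mapping, just as the best responses do. Iterating such a mapping leads to a cycle of order $\sqrt N$. For best-response play, the cycle structure has been worked out by Heinrich et al. [11] and by Karelas, Lugosi and Zhang [14].

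We show that the guess is wrong for learners, on the assumptions listed in the abstract and specified in Subsection 2.1. Lock-in takes a number of rounds of order $N$, and the cycle length stays bounded in probability. Moreover, there is a deadline. Let $d_s$ be the expected number of non-habitual responses that a single row of agent $s$ would ever give, in the limit of many actions. Then the limit law of the lock-in time, divided by $N$, has right endpoint exactly $(d_1+d_2)/2$. The limit law of the cycle length has the exponent $4/3$, and hence infinite mean.

Absorption of a single linear learner is classical (see Norman [17]). Our process can also be read as a walk with reinforced directed edges. Erhard, Franco and Reis [7] prove almost sure trapping in a circuit for a walk of this kind with a different reinforcement rule. Cotar and Limic [4] estimate the time until a strongly reinforced undirected walk is attracted to an edge. These results concern a fixed graph and give no limit law for the selected cycle.

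The closest work in method concerns *parking* on random mappings and trees, initiated by Lackner and Panholzer [15]. Goldschmidt and Przykucki [9] and Curien and Hénard [5] explain its phase transition by a random walk whose drift vanishes at the critical point. Contat [2] proves sharpness, and Contat and Curien [3] find $3/2$-stable behavior at criticality. We borrow this picture. In those papers, however, the arrivals are supplied from outside. Here they are produced by the walk itself, and removing this dependence is a main step of the proof. We also use the stacks of Diaconis and Fulton [6] and the least action principle (see Bond and Levine [1]). A competition between Poisson numbers of short cycles appears, for another problem, in Mathieu and Wilson [16].

Section 2 describes the model and the mechanism of lock-in. Section 3 states the limit results, and Section 4 discusses their scope. All proofs are in the Appendix.

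## 2 The Model and its Basic Properties

### 2.1 Formal Description

Each agent has $N$ actions. In round $n=0,1,\dots$, agent 1 plays $i_n$ and agent 2 answers with $j_n$. The action $i_0$ is uniform. Every later action is drawn from the row of the mover's memory matrix that belongs to the partner's last action, the *stimulus*. Before this row is used again, it is multiplied by $1-r$, and $r$ is added to the entry of the chosen response. The step $r$ is the learning rate $\lambda$ times the reward. These are the rules (3)–(8) of [10].

Throughout, we assume the following.

- All entries of the initial memory matrices equal $1/N$.
- The rewards depend on stimulus and response only. In the notation of [10], $a(j',i,j)=a(j',i)$ and $b(i,j,i')=b(i,j)$.
- These $2N^2$ rewards are independent and are drawn once, before play. The numbers $\lambda a(j',i)$ have law $\rho_1$, and the numbers $\lambda b(i,j)$ have law $\rho_2$. Both laws are independent of $N$ and supported in an interval $[r_-,r_+]\subset(0,1)$. Point masses are allowed.

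Thus the agents play a random bimatrix game, and each is rewarded with the payoff of the cell to which it moves. All probabilities include the average over the rewards.

The *lock-in time* $T_N$ is the least $n$ for which $(i_m,j_m)_{m\ge n}$ is periodic. The *cycle length* $K_N$ is the least period, in rounds.

For $s\in\{1,2\}$, put $\bar s=3-s$, and let $V_s$ be the set of stimuli of agent $s$. The action sequence is then a walk on the disjoint union $V=V_1\cup V_2$. We write $[\ell]=\{1,\dots,\ell\}$.

### 2.2 A Single Row

A row consists of a remainder of the uniform distribution and of weights placed on earlier responses. For large $N$, a draw from the remainder almost always gives a new response. This suggests the following random partition $\Pi_s$ of $\{1,2,\dots\}$.

Initially, a symbol "new" has weight 1. At step $n$, this symbol or an existing block is drawn according to the weights. In the first case, $n$ opens a block, which receives an independent *rate* with law $\rho_s$. In the second case, $n$ joins the drawn block. Then all weights are multiplied by $1-r$, and $r$ is added to the weight of the block containing $n$, where $r$ is the rate of that block.

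Call the elements of finite blocks *deviations*. Let $D_s$ be their number and $\kappa_s$ the largest one, or 0 if there is none. Put

$$d_s=ED_s,\qquad t_c=\frac{d_1+d_2}{2}. \tag{1}$$

**Proposition 2.1.** (a) The variable $\kappa_s$ has a finite exponential moment, and $\Pi_s$ has a cofinite block. Every partition with a cofinite block has positive probability. Also, $T_N<\infty$ almost surely.

(b) If $\rho_s$ is the point mass at $r$, then $d_s=(1-r)/r^2$. (Proof in the Appendix.)

We write $F_s(\ell)$ for the number of elements of $[\ell]$ in the infinite block. Note that $F_s(\ell)=\ell-D_s$ for $\ell\ge\kappa_s$.

### 2.3 The Capacity of a Cycle

Give each $v\in V_s$ an independent copy $\Pi_v$ of $\Pi_s$, with associated $D_v,\kappa_v,F_v$. Give each of its blocks an independent uniform *label* in $V_{\bar s}$. The *block process* starts uniformly in $V_2$. At its $n$th visit to $v$, it moves to the label of the block of $\Pi_v$ containing $n$.

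For constant rewards, this is exactly the learning process. In general, the two differ only through rows in which two blocks get the same label.

Let $\varphi(v)$, the habit at $v$, be the label of the infinite block, and call moves using that block *habitual*. An *entry* into a cycle $C$ of $\varphi$ is an arrival in $C$, possibly the start, other than by a habitual move from a vertex of $C$. The *capacity* of $C$ is $D(C)=\sum_{v\in C}D_v$.

**Proposition 2.2.** The block process ends in a cycle of $\varphi$. It ends in $C$ if and only if it enters $C$ more than $D(C)$ times. In that case, all moves after entry number $D(C)+1$ are habitual. (Proof in the Appendix.)

This suggests the role of $t_c$. By round $tN$, an average vertex has been visited $t$ times. A long cycle with $2k$ vertices should then have about $2kt$ entries, against a capacity of about $2kt_c$. So long cycles fill up near $t=t_c$, whereas a short one may fill up earlier by chance.

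## 3 Many Actions: The Limit Law

### 3.1 Visit Counts

The number of visits to a typical vertex is the sum of the numbers of uses of the blocks pointing to it. This leads to a pair of compound Poisson equations for nonnegative integer variables $L_1,L_2$:

$$\log Ee^{\theta L_{\bar s}}=E\sum_{B\in\Pi_s}\left(e^{\theta|B\cap[L_s]|}-1\right)\qquad(\theta\le0,\ s=1,2). \tag{2}$$

On the right, $L_s$ is independent of $\Pi_s$.

**Proposition 3.1.** For each $t\in[0,t_c]$, exactly one pair of laws solves (2) with $EL_1=EL_2=t$. These laws increase stochastically with $t$. (Proof in the Appendix.)

Let $L_1(t),L_2(t)$ have these laws. Let $S_k(t)$ be the sum of $k$ independent copies of

$$\xi(t)=L_1(t)+L_2(t)-D_1-D_2,$$

where the four terms are independent. Define

$$p_k(t)=P(S_k(t)>0),\qquad G(t)=\exp\Big(-\sum_{k\ge1}\frac{p_k(t)}k\Big). \tag{3}$$

By the Sparre Andersen–Spitzer identity [8, XII.7], $G(t)$ is the probability that $S_k(t)\le0$ for all $k$.

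### 3.2 Lock-in Time and Cycle Length

The next two propositions are the main results.

**Proposition 3.2.** On the assumptions of Subsection 2.1, $(T_N/N,K_N)$ converges in distribution, as $N\to\infty$, to a pair $(\tau,K)$ with values in $(0,t_c)\times\{1,2,\dots\}$. For $0\le t<t_c$,

$$P(\tau>t)=G(t),\qquad P(\tau\le t,\ K=k)=\frac1k\int_0^tG\,dp_k. \tag{4}$$

There are constants $c,C>0$ such that $c\,(t_c-t)\le G(t)\le C\,(t_c-t)$ on $[0,t_c)$. (Proof in the Appendix.)

**Proposition 3.3.** There are constants $c,C>0$, depending on $\rho_1$ and $\rho_2$, such that the limiting cycle length satisfies

$$c\,k^{-4/3}\le P(K=k)\le C\,k^{-4/3}\qquad(k\ge1).$$

(Proof in the Appendix.)

**Example 3.1.** Suppose that every move of agent 1 earns $a$ and every move of agent 2 earns $b$, so that no response is better than another. Then

$$t_c=\frac12\left(\frac{1-\lambda a}{(\lambda a)^2}+\frac{1-\lambda b}{(\lambda b)^2}\right).$$

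For $\lambda a=\lambda b=0.1$, we get $t_c=90$. For every $\varepsilon>0$, the agents are locked in by round $(90+\varepsilon)N$ with probability tending to 1. At round $(90-\varepsilon)N$, they are still not locked in with probability bounded away from 0. If $\lambda b$ is raised to $0.5$, the deadline becomes 46. However fast one agent learns, the deadline remains above half the other agent's value $d_s$.

## 4 Conclusions

In the random games considered here, the habits of two learners have the same cycle structure as best responses, but a different cycle is selected. Best-response play stays in the first cycle it meets. Learners leave a cycle until its capacity is used up, and this favors short cycles. The deadline depends on each agent through the single number $d_s$, and the exponent $4/3$ does not depend on the reward laws.

Several cases remain open. If a reward also depends on the partner's next move, as in formula (11) of [10], the rows no longer produce independent response sequences, and our proof does not apply. Correlated payoffs, such as those of zero-sum games, are not covered either. Finally, we have kept $\lambda$ fixed. A joint limit with $\lambda\to0$ would connect the results to the slow-learning regime of [10].

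## APPENDIX

Positive constants $c,C$ may change from line to line. "W.h.p." means with probability tending to 1 as $N\to\infty$.

**Proof of Proposition 2.1.** (a) A *streak* is a maximal interval of integers lying in one block. After $k$ elements of a streak, the weight outside its block is at most $(1-r_-)^k$. Given the past, a streak therefore has length $k$ with probability at most $(1-r_-)^k$. It is infinite with probability at least $p_*=\prod_{k\ge1}(1-(1-r_-)^k)>0$. For small $\theta>0$,

$$E[e^{\theta\cdot\text{length}};\ \text{length}<\infty\mid\text{past}]\le1-p_*+\sum_k(e^{\theta k}-1)(1-r_-)^k<1.$$

Summing over the number of finite streaks gives $Ee^{\theta\kappa_s}<\infty$. Every finite initial pattern has positive probability, and its last block is then repeated forever with probability at least $p_*$.

The streak argument applies equally to the rows of the learning process. So its walk eventually follows a fixed mapping, and $T_N<\infty$.

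(b) We use a genealogy like that of seed bank models [13]. For constant rate $r$, each $n$ independently chooses $g\ge1$ with probability $r(1-r)^{g-1}$. It joins the block of $n-g$ if $g<n$, and opens a block otherwise. The ancestral line of $n$ thus contains each smaller positive integer independently with probability $r$. Two lines are independent until they meet.

Hence $m<n$ lie in different blocks with probability $(1-r)(1-r^2)^{m-1}$. Letting $n\to\infty$ shows that this is the probability that $m$ is a deviation. Now sum over $m$. □

**Proof of Proposition 2.2.** There are finitely many deviations, so the walk ends in a cycle of $\varphi$. Each entry into $C$ starts a run of habitual moves, which is either infinite or is ended by one deviation on $C$. So at most $D(C)$ runs end. If a run is infinite, every vertex of $C$ is visited infinitely often. Then all $D(C)$ deviations were used earlier, each ending one run. □

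**Loads on a tree.** The next two proofs need an estimate for branching trees. Fix $\theta_0>0$ with $Ee^{2\theta_0\kappa_s}<\infty$ for both $s$. Call nonnegative intensities $\nu=(\nu_s(k))_{s=1,2;\,k\ge1}$ *admissible* if, for both $s$,

$$\sum_k\nu_s(k)e^{\theta_0k}\le(t_c+1)e^{\theta_0}+1+\max_{s'}E\kappa_{s'}e^{\theta_0\kappa_{s'}}.$$

These form a compact set under coordinatewise convergence.

Consider a branching tree in which a vertex of type $s$ has a Poisson(1) number of children of type $\bar s$. The vertex also carries a copy of $\Pi_s$ and, for each $k$, a Poisson$(\nu_s(k))$ number of *parcels* of weight $k$. All these choices are independent. With $A_v$ the total parcel weight at $v$, define *loads* by

$$L_v=A_v+\sum_{u\text{ child of }v}F_u(L_u). \tag{5}$$

Let $L_s^\nu$ be the load of a root of type $s$. It is independent of the root's partition. The tree is almost surely finite. Therefore the pair of laws of $L_1^\nu,L_2^\nu$ is the unique distributional solution of (5), and it is continuous in $\nu$.

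**Lemma A.** For each $\varepsilon>0$, there are $M,\theta_1,C>0$ with the following property. If $\nu$ is admissible and $\sum_sE\min(L_s^\nu,M)\le2t_c-2\varepsilon$, then $Ee^{\theta_1L_s^\nu}\le C$ for both $s$.

*Proof.* We may take $\varepsilon<\min(d_1,d_2)$. Let $L_s^{(h)}$ be the load computed from the first $h$ generations, with $L_s^{(0)}=0$. Then $L_s^{(h)}\uparrow L_s^\nu$, and

$$\log Ee^{\theta L_s^{(h+1)}}=\sum_k\nu_s(k)(e^{\theta k}-1)+Ee^{\theta F_{\bar s}(L_{\bar s}^{(h)})}-1. \tag{6}$$

By induction, these expressions are finite for $\theta\le\theta_0$.

Fix $h$, and write $L_s=L_s^{(h)}$, $L_s^+=L_s^{(h+1)}$, $m_s=EL_s^+$. We first show that

$$m_1+m_2\le2t_c-\varepsilon\quad\Longrightarrow\quad Ee^{\theta_1L_s}\le C, \tag{7}$$

with constants independent of $h$ and $\nu$. Put $\psi(x)=e^x-1-x$ and $\chi(x)=\psi(x)-x^2/2$. Let $w_s=E\psi(\theta L_s)$, $w_s^+=E\psi(\theta L_s^+)$ and $w=\max(w_1,w_2)$.

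Suppose that $\theta>0$ is small and that $w\le\varepsilon\theta/4$. Exponentiating (6) gives $w_s\le w_s^+\le w_{\bar s}+C\theta^2$. So all four quantities are within $C\theta^2$ of $w$.

The right side of (6) equals

$$\theta m_s+\tfrac12\theta^2\operatorname{Var}L_s^++E\chi(\theta F_{\bar s}(L_{\bar s}))+O(\theta^3).$$

The left side is at least $x-x^2/2$ with $x=\theta m_s+w_s^+$. The terms of first and second order cancel, leaving

$$E\chi(\theta L_s^+)\le E\chi(\theta F_{\bar s}(L_{\bar s}))+\theta m_sw_s^++\tfrac12(w_s^+)^2+C\theta^3.$$

Summing over $s$ and using $L_s\le L_s^+$, we obtain

$$\sum_sE\big[\chi(\theta L_s)-\chi(\theta F_s(L_s))\big]\le(2t_c-\varepsilon)\theta w+w^2+C\theta^3. \tag{8}$$

Choose $R$ with $E[D_s;\kappa_s\le R]\ge d_s-\varepsilon/8$. Since $\chi'=\psi$, for $\ell\ge R$ we have

$$E[\chi(\theta\ell)-\chi(\theta F_s(\ell))]\ge(d_s-\varepsilon/8)\,\theta\,\psi(\theta(\ell-R)).$$

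Convexity and $\psi'(x)\le(1+2/x)\psi(x)$ give $\psi(\theta(\ell-R))\ge(1-\theta R-2R/\ell)\psi(\theta\ell)$. For bounded $\ell$, we have $\theta\psi(\theta\ell)=O(\theta^3)$. Hence, for small $\theta$, the left side of (8) is at least $(2t_c-\varepsilon/2)\theta w-C\theta^3$.

It follows that $\varepsilon\theta w/2\le w^2+C\theta^3$. Thus $w\le\varepsilon\theta/4$ implies $w\le C\theta^2$. Choose $\theta_1$ so small that $C\theta_1<\varepsilon/4$. The function $w(\theta)/\theta$ is continuous and tends to 0 at 0, so it cannot reach $\varepsilon/4$ on $(0,\theta_1]$. This proves (7).

If the premise of (7) holds for every $h$, monotone convergence proves the lemma. Otherwise, take the least $h$ with $\sum_sEL_s^{(h)}>2t_c-\varepsilon$. By (7) and at most two applications of (6), $Ee^{\theta_1L_s^{(h)}}$ is bounded by a constant. For a suitable constant $M$, this gives $\sum_sE\min(L_s^{(h)},M)>2t_c-2\varepsilon$, contrary to the hypothesis. □

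**Proof of Proposition 3.1.** Call the one-element blocks of $\Pi_1$ *exits*. Call all other finite blocks, of either agent, *ordinary*. For a pair of laws $\mu=(\mu_1,\mu_2)$, let $\mathrm{ex}(\mu)$ be the expected number of exits in $[L_1]$, where $L_s\sim\mu_s$. By Proposition 2.1(a), this is the $\mu_1$-mean of a bounded, strictly increasing function.

Equation (2) says that $L_{\bar s}$ is compound Poisson, with jumps of size $k$ at rate $E\#\{B\in\Pi_s:|B\cap[L_s]|=k\}$. For $0\le\alpha\le t_c+1$, let $\mathcal R_\alpha\mu$ be the pair of compound Poisson laws with these rates, except that the contribution of the exits is replaced by unit jumps at rate $\alpha$. The solutions of (2) are the fixed points with $\mathrm{ex}(\mu)=\alpha$. The map is stochastically increasing and weakly continuous in $(\alpha,\mu)$.

Let $\nu(\mu,\alpha)$ be the part of these rates that does not come from infinite blocks. It is admissible. By uniqueness in (5),

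$$\mu=\mathcal R_\alpha\mu\iff\mu\text{ is the pair of laws of }L_1^{\nu},L_2^{\nu}\text{ for }\nu=\nu(\mu,\alpha). \tag{9}$$

Iterate $\mathcal R_\alpha$ from the point masses at 0. The iterates increase, and they are dominated by the tree loads obtained when all ordinary blocks have their full size as weight. So they converge to a least fixed point $\mu^\alpha$, which increases with $\alpha$.

The map $\mathcal R_\alpha$ changes the means $(m_1,m_2)$ into $(m_2,\ m_1-\mathrm{ex}(\mu)+\alpha)$. The iterates have finite, increasing means, so $\mathrm{ex}(\mu^\alpha)\le\alpha$. The two means of $\mu^\alpha$ have a common value $m(\alpha)\in[\alpha,\infty]$, and $m(\alpha)<\infty$ implies $\mathrm{ex}(\mu^\alpha)=\alpha$. Strict monotonicity now gives:

$$\text{if }m(\alpha)<\infty,\text{ then }\mu^\alpha\text{ is the only fixed point with }\mathrm{ex}(\mu)\le\alpha. \tag{10}$$

Indeed, such a fixed point dominates $\mu^\alpha$ and so has the same first component, which determines the second.

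By minimality and monotone convergence, $m$ is left-continuous. Suppose that $m(\alpha)<t_c$ and $\alpha_n\downarrow\alpha$. The laws $\mu^{\alpha_n}$ decrease to a fixed point of $\mathcal R_\alpha$ with $\mathrm{ex}\le\alpha$, which is $\mu^\alpha$ by (10). By (9) and Lemma A, they have uniformly bounded exponential moments for large $n$. Hence $m(\alpha_n)\to m(\alpha)$.

Since $m(0)=0$ and $m(\alpha)\ge\alpha$, the function $m$ takes every value $t\in[0,t_c]$, at some point $\alpha(t)$. This proves existence and monotonicity. Any solution of (2) with mean $t$ is a fixed point for $\alpha=\mathrm{ex}(\mu)\le t$, and hence equals $\mu^\alpha$ by (10). Stochastically ordered laws with equal finite means coincide, which proves uniqueness. □

**Proof of Proposition 3.2.** Steps 2 to 6 treat the block process, and Step 7 returns to the learning process.

*Step 1: the limit law.* Let $\delta=t_c-t>0$, so that $E\xi(t)=-2\delta$. Let $\zeta$ be the first $k\ge1$ with $S_k\le0$. By duality [8, XII.2], the expected number of visits to an integer $x\ge0$ before time $\zeta$ equals the probability that $x$ is a strict ascending ladder height, counting 0. In particular it is at most 1, and summation gives $E\zeta=1/G(t)<\infty$.

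Wald's identity yields $G(t)=2\delta/E|S_\zeta|$. Moreover,

$$0<P(\xi(t_c)<0)\le E|S_\zeta|\le\sum_{x\ge0}E(D_1+D_2-x)_+<\infty.$$

This proves the bounds on $G$.

A monotone coupling gives $0\le p_k(t')-p_k(t)\le2k(t'-t)$ for $t<t'$. So $-\log G$ is continuous on $[0,t_c)$, starts at 0, and diverges at $t_c$. The Poisson process of points $(t,k)$ with intensity $dp_k(t)/k$ therefore has a unique earliest point $(\tau,K)$. Its law is (4).

*Step 2: two bounding systems.* Let $Z$ be the set of cyclic vertices of $\varphi$, and put $Z_s=Z\cap V_s$, $z=|Z_1|$. Let $\kappa^*=\max_v\kappa_v$. W.h.p.,

$$N^{0.4}\le z\le N^{0.55},\qquad\kappa^*\le C\log N,\qquad\frac1N\sum_{v\in V_s}\kappa_ve^{\theta_0\kappa_v}\le E\kappa_se^{\theta_0\kappa_s}+1. \tag{11}$$

For the upper bound on $z$, use $Ez=\sum_{k\le N}\prod_{l<k}(1-l/N)^2=O(\sqrt N)$. For the lower bound, the birthday argument shows that the orbit of a fixed vertex ends in a cycle of order $\sqrt N$.

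An exit is used at most once. We may thus discard the labels of the exits and use independent uniform vertices $U_1,U_2,\dots\in V_2$ instead. The walk starts at $U_1$ and goes to $U_{n+1}$ at the $n$th use of an exit. This cuts the walk into *excursions*.

Regard $V$ as a forest with root set $Z$, in which $u\notin Z$ is a child of $\varphi(u)$. Group the roots in pairs $(v,\varphi(v))$, $v\in Z_1$. Fix $J\le t_cN$ and $\sigma\in\{0,1\}$.

Let $f=(f_B)$ be an integer vector, indexed by the ordinary blocks, with $0\le f_B\le|B|$. Place a parcel of weight $f_B$ at the label of $B$ whenever $f_B>0$. Place a unit parcel at each of $U_1,\dots,U_J$. Call the resulting marked forest $\mathcal F(f)$. From any arrangement of parcels, compute loads by (5), and define a vector $\Psi$ by

$$\Psi_B=|B\cap[L_u]|\quad(B\in\Pi_u,\ u\notin Z),\qquad\Psi_B=\sigma|B|\quad(B\in\Pi_u,\ u\in Z).$$

The map $f\mapsto\Psi(\mathcal F(f))$ is increasing. Let $f^*$ be its least fixed point, and let $L^{J,\sigma}$ be the corresponding loads. They increase with $J$ and $\sigma$. Summing (5) over all vertices gives

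$$\sum_{u\in V_1\setminus Z}\#\{\text{exits of }\Pi_u\text{ in }[L_u^{J,\sigma}]\}\le J+\sum_{u\in Z}D_u. \tag{12}$$

Let $\ell_v$ count the arrivals of the walk at $v$, where for $v\in Z$ only entries are counted. Then

$$\ell\le L^{J,1}\ \text{during the first }J\text{ excursions},\qquad\ell\ge L^{J,0}\ \text{once these have ended}. \tag{13}$$

The first bound follows by induction over the moves: as long as it holds, no block contributing to $\ell$ can be used more often than the system with $\sigma=1$ allows. For the second, stop when excursion $J$ ends. Let $f_B$ be the number of uses of $B$ for blocks outside $Z$, and 0 on $Z$. The loads of $\mathcal F(f)$ are at most $\ell$. Hence $\Psi(\mathcal F(f))\le f$ for $\sigma=0$, and so $f^*\le f$.

*Step 3: decoupling.* The *profile* $\nu$ of $f$ is defined by letting $N\nu_s(k)$ be the number of parcels of weight $k$ in $V_s$. It does not depend on the labels. On (11), all profiles are admissible and vanish for $k>C\log N$. There are only $e^{O(\log^2N)}$ such profiles.

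Let $Q_{z,\nu}$ be the law of $z$ independent pairs of independent branching trees with intensities $\nu$, each pair having one root of each type. For each $z$ in the range (11) and each admissible $\nu$, let $\mathcal E_{z,\nu}$ be an isomorphism-invariant set of marked forests with $N$ vertices of each type. We claim:

> If $Q_{z,\nu}(\mathcal E_{z,\nu})\le\exp(-N^c)$ uniformly, then w.h.p. $\mathcal F(f^*)\notin\mathcal E_{z,\nu^N}$, where $\nu^N$ is the profile of $f^*$.

Condition on $\varphi$ and on all partitions. For fixed $f$, the parcels are placed independently and uniformly. So the law of $\mathcal F(f)$ depends only on the profile $\nu$. Let $\mathcal F_\nu$ have this law. Summing over all $f$ with profile $\nu$,

$$\begin{aligned}P(\nu^N=\nu,\ \mathcal F(f^*)\in\mathcal E_{z,\nu})&\le\sum_fP(\Psi(\mathcal F(f))=f,\ \mathcal F(f)\in\mathcal E_{z,\nu})\\&=\sum_fP(\Psi(\mathcal F_\nu)=f,\ \mathcal F_\nu\in\mathcal E_{z,\nu})\\&\le P(\mathcal F_\nu\in\mathcal E_{z,\nu}).\end{aligned}$$

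The last step holds because the events have become disjoint.

Now average over $\varphi$ and the partitions. Consider a given forest with $z$ listed root pairs and $N-z$ further numbered vertices of each type. Under $Q_{z,\nu}$, with random numbering, it has probability $e^{-2N}/((N-z)!)^2$. Under $\varphi$, with order-preserving numbering, it has probability $(N!/(N-z)!)^2N^{-2N}$. The second probability is $(N!)^2e^{2N}N^{-2N}\le e^2N$ times the first.

Uniformly placed parcels are Poisson parcels conditioned on their totals. There are $O(\log N)$ totals, each equal to its mean, and each costs a factor $O(\sqrt N)$. Summing over $z$ and $\nu$, the total loss is $e^{O(\log^2N)}$. This proves the claim.

*Step 4: laws of large numbers.* Fix $t<t_c$, and let $\alpha=\alpha(t)$, $J=\lfloor\alpha N\rfloor$, $L=L^{J,\sigma}$. For $v\in Z_1$, put

$$\xi_v=L_v+L_{\varphi(v)}-D_v-D_{\varphi(v)}.$$

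Let $\xi^\nu$ be the corresponding variable for one pair of branching trees. Fix $0<\varepsilon<t_c-t$ and deterministic test functions $g=g_N$ with $|g|\le N^{0.03}$. For forests with $N$ vertices of each type, the following statements fail only on a set of $Q_{z,\nu}$-probability at most $\exp(-N^c)$.

1. $N^{-1}\sum_{v\in V_s}g(L_v,\Pi_v)=Eg(L_s^\nu,\Pi_s)+O(N^{-0.02})$.
2. $z^{-1}\sum_{v\in Z_1}g(\xi_v)=Eg(\xi^\nu)+O(N^{-0.02})$.
3. If $\nu$ satisfies the hypothesis of Lemma A, then $\max_vL_v\le N^{0.01}$.

Statement 2 is Hoeffding's inequality. For the other two, explore the forest depth first. Given the past, the subtree of the current vertex is a fresh branching tree. Statement 3 follows by a union bound over the first $2N$ vertices.

For statement 1, let $H=\lceil N^{0.1}\rceil$. Keep the term of the $n$th vertex only if its subtree has at most $H$ vertices, and subtract its conditional mean given the past. The result is determined by the first $n+H-1$ exploration steps. Each residue class modulo $H$ thus forms a sequence of martingale differences. By Azuma's inequality, the total fluctuation is $O(N^{0.95}\|g\|_\infty)$, except with probability $\exp(-cN^{0.8})$. A branching tree has more than $H$ vertices with probability $O(H^{-1/2})$. The same argument with $g=1$ therefore shows that only $O(N^{0.95})$ terms were omitted.

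By Step 3, statements 1–3 hold w.h.p. for the actual loads, with $\nu=\nu^N$. Let $\mu^N$ be the pair of laws of the tree loads for $\nu^N$. Apply statement 1 to the number of ordinary blocks with $|B\cap[L_v]|=k$, and to the number of exits in $[L_v]$. Both are at most $\kappa_v$, so truncation at $N^{0.03}$ is harmless. By (11), the vertices of $Z$ contribute $o(N)$. The fixed-point property of $f^*$ and (12) give, in probability,

$$\nu^N-\nu(\mu^N,\alpha)\to0\ \text{coordinatewise},\qquad\mathrm{ex}(\mu^N)\le\alpha+o(1).$$

By compactness, (9) and (10), we conclude that $\mu^N\to\mu^\alpha$ in probability. Hence the hypothesis of Lemma A holds w.h.p., and moments converge too. For both values of $\sigma$, statements 1–3 now yield $\max_vL_v\le N^{0.01}$ w.h.p. and, in probability,

$$\frac1N\sum_vL_v\to2t,\qquad\frac1z\sum_{v\in Z_1}\xi_v\to-2(t_c-t),\qquad\frac1z\sum_{v\in Z_1}\xi_v^2\to E\xi(t)^2<\infty. \tag{14}$$

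The empirical law of the $\xi_v$ converges in probability to the law of $\xi(t)$.

*Step 5: the winning cycle.* Condition on $Z$ and on all random data except the restriction of $\varphi$ to $Z_2$. This determines all loads $L^{J,\sigma}$. It leaves $\pi=\varphi^2$ a uniform permutation of $Z_1$.

Fix a grid $0=t_0<\dots<t_m<t_c$, and let $J_g=\lfloor\alpha(t_g)N\rfloor$. For a cycle $C$ of $\pi$, let $\gamma^\sigma(C)$ be the least $g\ge1$ for which $\sum_{v\in C}\xi_v>0$ in the system $(J_g,\sigma)$. Put $\gamma^\sigma(C)=\infty$ if there is no such $g$. Then $\gamma^1\le\gamma^0$.

The conditional expected number of $k$-cycles with $\gamma^\sigma\le g$ is $1/k$ times the probability that a uniform $k$-subset of $Z_1$ has positive sum in that system. By (14) and Chebyshev's inequality, w.h.p. this probability is $O(1/k)$, uniformly in $k$. So cycles longer than $k_0$ contribute $O(1/k_0)$. For fixed $k$, the probability tends to $p_k(t_g)$ for both $\sigma$. Hence w.h.p. $\gamma^0=\gamma^1$ on all cycles; call the common value $\gamma$.

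The numbers of cycles of lengths $k\le k_0$ in a uniform permutation converge to independent Poisson variables with means $1/k$. Their elements form a uniform sample without replacement. Thus the numbers of $k$-cycles with $\gamma=g$ converge jointly to independent Poisson variables with means $(p_k(t_g)-p_k(t_{g-1}))/k$. This is the Poisson process of Step 1, rounded to the grid.

Suppose that the least value $g$ of $\gamma$ is finite and is attained by one cycle $C$ only. We apply Proposition 2.2 and (13).

- The lower system for $J_g$ shows that the infinite run starts within the first $J_g$ excursions.
- The upper system for $J_g$ shows that it runs through $C$, so $K_N=|C|$.
- If $g>1$, the upper system for $J_{g-1}$ shows that the first $J_{g-1}$ excursions end.

*Step 6: the time.* The periodic part of the walk lies in $Z$. By (13) and (14), in the situation of Step 5,

$$2T_N\ge\sum_{v\notin Z}L_v^{J_{g-1},0}=2t_{g-1}N-o(N).$$

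To obtain $T_N\le t_gN+o(N)$, it remains to show that only $o(N)$ visits to $Z$ precede the infinite run.

Let $L=L^{J_g,1}$. Let $n_v$ count the habitual departures from $v\in Z$ before that run, and let $v^-$ be the predecessor of $v$ on its cycle. There are at most $n_{v^-}+L_v$ visits to $v$, so

$$n_v\le\max(\kappa^*,\ n_{v^-}+L_v-D_v).$$

Every cycle has a vertex with $n_v\le\kappa^*$. If a deviation on the cycle is unused, take its vertex. Otherwise, take the vertex at which the last finite run ended, or any vertex if there was no such run. Consequently, $n_v$ is at most $\kappa^*$ plus the largest sum of $L_u-D_u$ along a possibly empty arc of a cycle.

Up to $O(N^{0.01})$, such a sum is a sum of at most $N^{0.55}$ values $\xi_u$ sampled without replacement. These values have negative mean and size $O(N^{0.01})$. Hoeffding's inequality also holds for sampling without replacement [12, Theorem 4]. With a union bound, it shows that w.h.p. all arc sums are at most $N^{0.4}$. The number of visits to $Z$ is therefore $O(N^{0.95})$.

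Now refine the grid and let $t_m\uparrow t_c$. With probability tending to 1, the earliest point of the Poisson process precedes $t_m$ and is alone in its grid interval. This proves the proposition for the block process.

*Step 7: the learning process.* After averaging over the rewards, the response sequences of the rows are independent. Couple a learning row with a block row by revealing each reward when it is first used. The two agree until the first *collision*, that is, until a draw from the uniform remainder repeats an earlier response.

A collision occurs at step $n$ with probability at most $n(1-r_-)^{n-1}/N$, and at step 2 with probability at least $(1-r_+)/N$. Hence the law of the learning row at $v$ can be written as

$$P_v+\varepsilon_v(P_v'-P_v''),\qquad\varepsilon_v\le C/N.$$

Here $P_v$ is the law of the block row, and $P_v',P_v''$ are the laws of the two rows given a collision.

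Given a collision, its first time is tight in $N$. By the streak argument, the partition of the steps by equal responses is then tight under $P_v'$ and $P_v''$. Given this partition, the responses are distinct and uniform by symmetry. So, up to $o(1)$ in total variation, both laws are tight mixtures of block rows with prescribed partitions.

Let $\mathcal A=\{T_N\le tN,\ K_N=k\}$. In the block process, $P(\mathcal A\mid(\Pi_v)_{v\in V})$ is symmetric in the partitions of each type. Take a set $W$ of $q$ vertices, and $\lfloor N/q\rfloor$ disjoint sets with the same numbers of vertices of each type. The centered conditional probabilities of $\mathcal A$, given the partitions on these sets, are projections onto orthogonal subspaces and have equal variances. Each variance is thus at most $1/\lfloor N/q\rfloor$. By Proposition 2.1(a), prescribing fixed partitions on $W$ therefore changes the probability of $\mathcal A$ by $o(1)$.

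Finally, expand the product of the row laws over $v$, and evaluate it on $\mathcal A$. The terms with $q$ factors $P_v'-P_v''$ have total absolute value at most $(4C)^q/q!$. For each fixed $q\ge1$, their sum tends to 0 by the preceding two paragraphs. So both processes have the same limit law. □

**Proof of Proposition 3.3.** By (4), the bounds on $G$, and integration by parts, $P(K=k)$ lies between constant multiples of

$$\frac1k\int_0^{t_c}(t_c-t)\,dp_k(t)=\frac1k\int_0^{t_c}p_k(t)\,dt.$$

We show that the last integral is of order $k^{-1/3}$. It is positive for each $k$, so it suffices to consider large $k$. Put $\delta=t_c-t$.

*Step 1: an analytic equation.* For small $\theta\le0$, let $y_s=\log Ee^{\theta(L_s-D_s)}$ and $y=y_1+y_2=\log Ee^{\theta\xi(t)}$. These are $O(\theta)$, uniformly in $t$. Equation (2) reads $y_{\bar s}=e^{y_s}-1+\beta_s$, where

$$\beta_s=\log Ee^{-\theta D_{\bar s}}+E\big[e^{\theta F_s(L_s)}-e^{\theta(L_s-D_s)}\big]+E\sum_{B\in\Pi_s\text{ finite}}\big(e^{\theta|B\cap[L_s]|}-1\big).$$

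The square bracket vanishes if $L_s\ge\kappa_s$. So $\beta_s$ is analytic and bounded on a complex disc around 0, uniformly in $t$, and $\beta_s(0)=0$.

Let $Y=Y(y,\theta)$ be the analytic solution of $Y+e^Y-1=y-\beta_1$ near 0. Then $y_1=Y$, and the remaining equation is $\Phi(y,\theta)=0$, where

$$\Phi=e^{y-Y}-1+\beta_2-Y,\qquad\frac{\partial\Phi}{\partial y}=\frac{e^y-1}{1+e^Y}.$$

Hence $\Phi(y,\theta)-\Phi(0,\theta)=\omega(y,\theta)^2$ for an analytic function $\omega=y\,(\tfrac12+O(|y|+|\theta|))$. Put $\Gamma_t(\theta)=-\Phi(0,\theta)$. For $\theta\le0$, we have $y\ge0$ by Jensen's inequality, and $y=-2\delta\theta+o(\theta)$. Therefore

$$\omega(y,\theta)=\sqrt{\Gamma_t(\theta)},\qquad\Gamma_t(\theta)=\delta^2\theta^2+O(\theta^3). \tag{15}$$

By Cauchy's estimate, the error term is uniform in $t$ and valid for complex $\theta$.

Suppose that the square root extends analytically from negative $\theta$ to a small disc around 0. By inverting $\omega$, so do $y$, $y_s$ and $Ee^{\theta L_s}$. The Laplace transform of a positive measure is singular at its abscissa of convergence [18, Ch. II, Theorem 5b]. Hence $Ee^{\theta L_s}$ is finite for the positive $\theta$ in that disc, and the continued form of (15) holds there.

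*Step 2: the upper bound.* For a small constant $c$, the square root in (15) extends to $|\theta|<2c\delta^2$ and equals $-\delta\theta(1+O(c))$. At $\theta=c\delta^2$, we get $y\le-c\delta^3$. Thus $p_k(t)\le e^{-ck\delta^3}$, and the integral is $O(k^{-1/3})$.

*Step 3: $L_1(t_c)$ has no exponential moment.* Let $t=t_c$. By (2), $L_{\bar s}$ is a sum of Poisson points, among which the infinite blocks contribute values $F_s(L_s)$ at total rate 1. At most one point exceeds half the sum. With an independent copy $L_{\bar s}'$, the Mecke formula gives

$$P(L_{\bar s}=x)\ge P\big(L_{\bar s}'+F_s(L_s)=x,\ F_s(L_s)>L_{\bar s}'\big).$$

Restrict to $L_{\bar s}'\le R$ and $\kappa_s\le R$, and apply this inequality twice. We obtain

$$P(L_1=x)\ge\sum_uq_R(u)\,P(L_1=x-u)\qquad(x>3R), \tag{16}$$

where the finitely supported measures $q_R$ increase to the law of $\xi(t_c)$.

Fix $\theta>0$. Since $\xi(t_c)$ is centered and not constant, for large $R$ the measure $e^{\theta u}q_R(u)$ has total mass $\Lambda>1$ and positive mean. The walk with the normalized step law has a probability $c>0$ of never going below its start. As $L_1$ is unbounded, there is $x_0>3R$ with $P(L_1=x_0)>0$. Iterating (16) gives

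$$Ee^{\theta L_1}\ge c\,\Lambda^ne^{\theta x_0}P(L_1=x_0)\quad\text{for all }n.$$

So $Ee^{\theta L_1}=\infty$.

*Step 4: the lower bound.* At $t=t_c$, Jensen's inequality gives, for small $\theta<0$,

$$y\ge\log Ee^{\theta(2t_c-D_1-D_2)}\ge c\theta^2.$$

By (15), $\Gamma_{t_c}$ therefore vanishes at 0 to order 3 or 4. Order 4 would make the square root analytic, contradicting Steps 1 and 3. So the order is 3, and $y\sim c_1|\theta|^{3/2}$ as $\theta\uparrow0$, with $c_1>0$. Consequently,

$$E\exp\big(-xS_k(t_c)/k^{2/3}\big)\to\exp(c_1x^{3/2})\qquad(x\ge0).$$

The limit is the Laplace transform of a centered, spectrally positive $3/2$-stable law, whose support is the whole line. By the continuity theorem, $P(S_k(t_c)>k^{2/3})\ge c_0>0$ for large $k$.

Couple the walks so that $S_k(t)\le S_k(t_c)$. The difference has mean $2k\delta$, and Markov's inequality gives

$$p_k(t)\ge c_0-2\delta k^{1/3}.$$

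Integrating over $0\le\delta\le c_0k^{-1/3}/4$ gives a lower bound of order $k^{-1/3}$. □
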